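\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\TT}{\mathcal T}
\newcommand{\GG}{\mathcal G}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\begin{frontmatter}
\title{Which coupled linear structures admit eigenvector-preserving model updating with no spill-over?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask which linear spaces of complex $n\times n$ matrix polynomials, of arbitrary degree $d$, admit eigenvalue updating with no spill-over. The updates stay in the space, keep all left and right eigenvectors, and rescale each residue of the inverse according to a fixed function of its own eigenvalue. We assume that $n\ge3$, that the determinant is irreducible, that some member has $nd$ distinct eigenvalues and does not split into smaller systems, and that at least four eigenvalues vary independently. We prove that all nearby spectra of the space can be assigned in this way if and only if $d$ is even and the space arises, by a rational substitution, from the space of all quadratics fixed by a finite group of symmetries. A symmetry is composed of a M\"obius transformation, a constant equivalence and possibly transposition. For $d=2$ the condition on the residues is automatic, and if more than $2n/3$ eigenvalues vary independently, only seven families remain. Two of them are the $(T,\epsilon)$-palindromic ones.
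\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\PP_d$ be the space of complex $n\times n$ matrix polynomials of degree at most $d$. In this paper, a \emph{structure} is any linear subspace $\V\subset\PP_d$. A basic example is the class of $(T,\epsilon)$-palindromic systems
\begin{equation}\label{pal}
P(\lambda)=\lambda^2A+\lambda Q+\epsilon A^T,\qquad Q^T=\epsilon Q,\quad \epsilon=\pm1 .
\end{equation}
We call $P\in\PP_d$ \emph{simple} if its leading coefficient is nonsingular and its eigenvalues $\lambda_1,\dots,\lambda_{nd}$ are distinct. Then
\[
P(\lambda)^{-1}=\sum_{j}\frac{H_j}{\lambda-\lambda_j},
\]
where each residue $H_j$ is the product of a right and a left eigenvector \cite{GLR}.

Model updating with no spill-over replaces some eigendata of a system without disturbing the others or leaving the structure. When only eigenvalues have been measured, it takes the following form.

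\medskip
\noindent{\bf Problem (EUP)} Given $P\in\V$ and the eigenvalues of a nearby $P_1\in\V$, find $\tilde P\in\V$ with the eigenvalues of $P_1$ and the left and right eigenvectors of $P$.
\medskip

We call $\V$ \emph{updatable} if EUP can be solved mode by mode. Precisely, there must be a nonempty open set $\Omega\subset\V$ of simple members, with continuously labelled eigenvalues, and zero-free holomorphic functions $c_j$ of one variable, such that
\begin{equation}\label{upd}
\Bigl(\sum_j\frac{c_j(\mu_j)}{c_j(\lambda_j)}\,\frac{H_j}{\lambda-\mu_j}\Bigr)^{-1}\in\V\qquad\text{for all }P,P_1\in\Omega .
\end{equation}
Here $\lambda_j,H_j$ belong to $P$, and $\mu_j$ are the eigenvalues of $P_1$. A mode with $\mu_j=\lambda_j$ is left completely unchanged.

Updating with no spill-over has been developed one structure at a time. There are methods for symmetric quadratic systems \cite{CDLW,CLX,CX,Lan}, undamped gyroscopic systems \cite{JW}, vibroacoustic systems \cite{QCCT}, palindromic systems \cite{CQ,ZWM} and structured pencils \cite{ADGK}. The underlying spectral decompositions have recently been extended to higher degree \cite{ZYL}. Our starting point is the work of Zhao, Wang and Ma \cite{ZWM}, who treat all $(\star,\epsilon)$-palindromic quadratics together. Their Theorem~4.2 with a diagonal parameter $\Phi$ is an update of the form \eqref{upd}. All these papers begin with a given structure. They leave open which other structures could be handled, for instance those with a sparsity pattern or of higher degree. We answer this converse question under the following assumptions.

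A polynomial $P$ is \emph{indecomposable} if $LP=PN$, with constant $L$ and $N$, forces $L=N$ to be scalar. For simple $P$, this says that no constant equivalence splits $P$ into a direct sum. We call $\V$ \emph{coupled} if
\begin{itemize}
\item $n\ge3$, and $\V$ has a simple indecomposable member;
\item $\det P(\lambda)$ is an irreducible polynomial on $\V\times\CC$.
\end{itemize}
This excludes pencils and systems $\lambda^2M+K$, whose simple members are diagonalizable. It also excludes eigenvalues common to all members. The \emph{spectral rank} $r$ of $\V$ is the generic rank of the map $P\mapsto(\lambda_j)_j$.

For a M\"obius map $g$, put $g^*P=(g')^{-d/2}\,P\circ g\in\PP_d$, with a fixed choice of sign; see \cite{MMMM}. A \emph{symmetry} is an operator $P\mapsto L(g^*P)N$ or $P\mapsto L(g^*P)^TN$ with $L,N$ nonsingular. It is known that the usual structures can be described by M\"obius transformations and transposition \cite{DPV}.

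\begin{theorem}\label{main}
Let $\V\subset\PP_d$ be coupled, with $r\ge4$. Then $\V$ is updatable if and only if $d$ is even and
\begin{equation}\label{form}
\V=\bigl\{\,b(\lambda)^2\,Q\bigl(a(\lambda)/b(\lambda)\bigr):\ Q\in\Fix(\GG)\bigr\},
\end{equation}
where $a,b$ are coprime polynomials with $\max(\deg a,\deg b)=d/2$, and $\Fix(\GG)\subset\PP_2$ is the space fixed by a finite group $\GG$ of symmetries.
\end{theorem}

For coupled structures with $r\ge4$, this gives the following.

(1) Updating of this kind is a quadratic phenomenon. No such structure of odd degree is updatable.

(2) Symmetry is necessary as well as sufficient. For $d=2$, updatability is just the local solvability of EUP (Section~2), so Theorem~\ref{main} decides this solvability.

(3) For $d=2$ and $r>2n/3$ there are only seven families (Corollary~\ref{seven}). Without this bound, every finite M\"obius group occurs (Example~\ref{poly}).

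We know of no earlier classification of this kind. The nearest results in spirit are Frobenius' theorem on determinant preservers \cite{Fro}, and the fact that a linear space of symmetric matrices whose inverses form a linear space is a Jordan algebra \cite{BES}.

Throughout, $P'$ is the derivative in $\lambda$, and $A^\flat$ stands for one of $A$ and $A^T$. A scalar $z$ is generic if it avoids a finite set.

\section{The spectral decomposition}

Let $P$ be simple, with leading coefficient $M$. Then $\tr(H_jP'(\lambda_j))=1$, and expansion at infinity gives
\begin{equation}\label{mom}
\sum_jf(\lambda_j)H_j=0\quad(\deg f\le d-2),\qquad \sum_j\lambda_j^{d-1}H_j=M^{-1}.
\end{equation}
Let $H_j$ be a multiple of $x_jy_j^T$, and put $X=[x_j]$, $Y=[y_j]$, $\Lambda=\diag(\lambda_j)$. By \eqref{mom}, $X$ and $Y$ have rank $n$.

\begin{lemma}\label{ind}
Let $P$ be simple and indecomposable.

{\rm(a)} If $\sum_j\gamma_jf(\lambda_j)H_j=0$ whenever $\deg f\le d-2$, then all $\gamma_j$ are equal.

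{\rm(b)} A matrix that has all $x_j$, or all $y_j$, as eigenvectors is scalar.

{\rm(c)} If $z$ is not an eigenvalue, then $Y^TP(z)X$ is not block diagonal for any nontrivial partition of the indices.
\end{lemma}
\begin{proof}
(a) The function $H=\sum\gamma_jH_j/(\lambda-\lambda_j)$ is $O(\lambda^{-d})$. Hence $L=PH$ and $N=HP$ are entire and bounded, so constant. As $LP=PN$, the function $H$ is a multiple of $P^{-1}$.

(b) If $Nx_j=\gamma_jx_j$, multiply \eqref{mom} by $N$ and use (a). The $y_j$ are treated by transposition.

(c) Otherwise a nontrivial coordinate projector $E$ preserves $\ker Y^TP(z)X=\ker X$. Then $XE=NX$ for some $N$, contrary to (b).
\end{proof}

For $d=2$, part (a) shows that a solution of EUP has the residues of $P$, up to a common factor. So a coupled quadratic structure is updatable exactly when EUP is solvable on some open set, and then $c_j=1$ will do.

\begin{lemma}\label{real}
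Let $X,Y\in\CC^{n\times2n}$ have nonzero columns, and let $\Lambda$ be diagonal with distinct entries. If $XY^T=0$ and $X\Lambda Y^T$ is nonsingular, then $X(\lambda I-\Lambda)^{-1}Y^T$ is the inverse of a simple quadratic.
\end{lemma}
\begin{proof}
This is standard \cite{GLR}. The product $\bigl[\begin{smallmatrix}X\\X\Lambda\end{smallmatrix}\bigr][Y^T,\ \Lambda Y^T]$ is nonsingular, hence so is its first factor. Thus there is a quadratic $Q$ with leading coefficient $(X\Lambda Y^T)^{-1}$ and $Q(\lambda_j)x_j=0$ for all $j$. The function $Q(\lambda)X(\lambda I-\Lambda)^{-1}Y^T$ is entire and tends to $I$.
\end{proof}

\begin{theorem}\label{suff}
Every structure of the form \eqref{form} that has a simple member is updatable.
\end{theorem}
\begin{proof}
After composing $a/b$ with a M\"obius map, we may assume that $\Fix(\GG)$ has a simple member. For a simple quadratic $Q$, the residue of $(g^*Q)^{-1}$ at $g^{-1}(\lambda_j)$ is $H_j$. Hence $(g^*Q)^\flat=LQN$ holds if and only if, for a permutation $\pi$,
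\[
\lambda_{\pi j}=g(\lambda_j),\qquad H_{\pi j}^\flat=N^{-1}H_jL^{-1}\qquad\text{for all }j .
\]
On $\Fix(\GG)$ the permutation $\pi$ is locally constant. The first condition involves only eigenvalues, and the second only residues. By Lemma~\ref{real}, $\Fix(\GG)$ satisfies \eqref{upd} with $c_j=1$. The substitution divides the residues by $a'b-ab'$, so $\V$ satisfies \eqref{upd} with $c_j=1/(a'b-ab')$.
\end{proof}

The converse uses two more tools. First, comparing principal parts in $\delta(P^{-1})=-P^{-1}\Delta P^{-1}$ gives the derivatives in a direction $\Delta$:
\begin{equation}\label{pert}
\delta\lambda_j=-\tr\bigl(H_j\Delta(\lambda_j)\bigr),\qquad
\delta H_j=-H_j\Delta'(\lambda_j)H_j-\sum_{k\ne j}\frac{H_j\Delta(\lambda_j)H_k+H_k\Delta(\lambda_j)H_j}{\lambda_j-\lambda_k}.
\end{equation}
Second, analytic continuation along loops of simple members of $\V$ permutes the labels $j$. If the determinant is irreducible, this monodromy group is transitive and no $\lambda_j$ is constant. An algebraic identity in $P,\lambda_j,H_j$ that holds on an open set remains true after each of these permutations.

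\section{Structures of the eigendata}

In this section and the next, $\V$ is coupled and updatable, and $r\ge4$. Put
\[
R_j=H_j/c_j(\lambda_j)=x_jy_j^T,\qquad R=(R_j)_j,\qquad t=(\lambda_j)_j .
\]
After shrinking $\Omega$, its members are indecomposable, and $R$ and $t$ range over connected complex manifolds $\RR$ and $\TT_0$. We choose $x_j,y_j$ holomorphically on $\RR$, and shrink $\RR$ further whenever convenient. By \eqref{upd},
\begin{equation}\label{hyb}
P_{R,t}=\Bigl(\sum_j\frac{c_j(\lambda_j)R_j}{\lambda-\lambda_j}\Bigr)^{-1}\in\V
\end{equation}
for all pairs $(R,t)$. So $(R,t)$ are local coordinates on $\V$.

\subsection{The eigenvalues}

Two indices $i,j$ lie in the same \emph{cluster} if $d\lambda_i\wedge d\lambda_j=0$ on $\TT_0$. By monodromy, all clusters have the same size.

\begin{theorem}\label{clus}
There are exactly $r$ clusters.
\end{theorem}
\begin{proof}
By \eqref{pert}, for fixed $R\in\RR$ and $\Delta\in\V$ the vector field
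\begin{equation}\label{xi}
\sum_jc_j(\lambda_j)\tr\bigl(R_j\Delta(\lambda_j)\bigr)\,\partial/\partial\lambda_j
\end{equation}
is tangent to $\TT_0$. Its $j$th component depends only on $\lambda_j$. For $\Delta=P_{R,t^0}$, this component vanishes at $\lambda_j^0$ with derivative $1$. So there are local coordinates $u_j=u_j(\lambda_j)$ in which this particular field is $\sum u_j\,\partial/\partial u_j$. A smooth germ invariant under contractions is linear. Thus $\TT_0$ is locally a vector space of dimension $r$, the $u_j$ are nonzero linear forms on it, and the clusters are the classes of proportional forms.

Suppose that there are more than $r$ clusters. Then some minimal linear relation $\sum\gamma_ju_j=0$ has at least three terms. By monodromy, every index occurs in such a relation. A tangent field $\sum\phi_j(u_j)\,\partial/\partial u_j$ satisfies $\sum\gamma_j\phi_j(u_j)=0$. Eliminate one $u_j$ by the relation and differentiate in two of the others. This gives $\phi_j''=0$.

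Hence all fields \eqref{xi} are affine in the $u_j$. For every $P=P_{R,t}$ we obtain
\begin{equation}\label{aff}
c_j(z)\tr\bigl(R_jP(z)\bigr)=\frac{u_j(z)-u_j(\lambda_j)}{u_j'(z)} .
\end{equation}
As $\lambda_j$ is not constant, some $\Delta\in\V$ has $c_j(z)\tr(R_j\Delta(z))=1/u_j'(z)$. Dividing, we see that $u_j$, and then $c_j$, are rational functions.

Let $\zeta$ be a pole of $u_j$, and read $P(\infty)$ as $M$. If $\tr(R_jP(\zeta))$ vanished identically, it would do so for all indices, by monodromy. This is impossible, because $P(\zeta)^{-1}$ is a linear combination of the $R_i$ and $\tr I\neq0$. So \eqref{aff} gives $c_j(z)=O(z-\zeta)$ if $\zeta$ is finite, and $c_j(z)=O(z^{1-d})$ if $\zeta=\infty$. In both cases $c_j(z)f(z)\to0$ as $z\to\zeta$, whenever $\deg f\le d-2$.

For such an $f$ and a cluster $B$, put
\begin{equation}\label{phi}
\Phi_B(f)=\sum_{j\in B}c_j(\lambda_j)f(\lambda_j)R_j .
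\end{equation}
For fixed $R$ this is a function of a single linear form $u_B$, and $\sum_B\Phi_B(f)=0$ by \eqref{mom}. For each cluster $C\ne B$, differentiate once in a direction that annihilates $u_C$ but not $u_B$. It follows that $\Phi_B(f)$ is a polynomial in $u_B$. When it is continued to $u_B\to\infty$, each $\lambda_j$ with $j\in B$ tends to a pole of $u_j$, so this polynomial tends to $0$. Thus $\Phi_B(f)=0$ for all $f$, contrary to Lemma~\ref{ind}(a).
\end{proof}

Consequently, the Zariski closure of $\TT_0$ is a product $\TT=\prod_B\TT_B$ of irreducible curves, one for each cluster. By Lemma~\ref{ind}(a), the vector $(c_j(\lambda_j))_j$ spans the solutions $\gamma$ of the linear system $\sum\gamma_jf(\lambda_j)R_j=0$, $\deg f\le d-2$. So its ratios are rational on $\TT$. Freezing another cluster, we see that $c_j$ extends to a rational function on $\TT_B$ for $j\in B$.

Therefore \eqref{hyb} defines a simple member of $\V$ for generic $t\in\TT$. The map $(R,t)\mapsto P_{R,t}$ is locally injective between manifolds of equal dimension, so $(R,t)$ are local coordinates there too. For $i,j\in B$, the tangency of \eqref{xi} reads
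\begin{equation}\label{tr}
c_i\,\frac{d\lambda_j}{d\lambda_i}\,\tr\bigl(R_i\Delta(\lambda_i)\bigr)=c_j\tr\bigl(R_j\Delta(\lambda_j)\bigr)\qquad\text{on }\RR\times\TT_B,\quad\Delta\in\V .
\end{equation}

\subsection{The eigenvectors}

We now let two clusters collide. Take indices $j\in B$ and $k\in C\ne B$, a generic $z$, and points $t_B\in\TT_B$, $t_C\in\TT_C$ with $\lambda_j=\lambda_k=z$. Call $i\in B$ and $l\in C$ \emph{mates} if $\lambda_i=\lambda_l$ at these points. As $z$ is generic, such equalities persist when $z$ varies. Put
\[
a_{il}(\Delta,z)=y_i^T\Delta(z)x_l,\qquad\Delta\in\V .
\]

\begin{lemma}\label{rot}
For each $\Delta_0\in\V$ there is a vector field $D=D_{jk}$ on $\RR$ such that, for all mates $i\in B$ and $l\in C$,
\[
DR_i=\vartheta c_l\,(R_iAR_l+R_lAR_i),\qquad DR_l=-\vartheta c_i\,(R_iAR_l+R_lAR_i),
\]
where $A=\Delta_0(\lambda_i)$ and $\vartheta=d\lambda_j/d\lambda_i$. All other components of $R$ are constant along $D$.
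\end{lemma}
\begin{proof}
Move $t_C$ so that $\lambda_k=z+\varepsilon$, and place the other clusters generically. The direction $\Delta_0$ at $P_{R,t}$ has a component $\delta R$ in the tangent space of $\RR$ at $R$. This space does not depend on $\varepsilon$. For mates, $\lambda_l-\lambda_i=\varepsilon/\vartheta+O(\varepsilon^2)$. By \eqref{pert},\[
\delta R_i=-\sum_{l\ne i}c_l\,\frac{R_i\Delta_0(\lambda_i)R_l+R_l\Delta_0(\lambda_i)R_i}{\lambda_i-\lambda_l}+O(1).
\]
Take $D=\lim_{\varepsilon\to0}\varepsilon\,\delta R$.
\end{proof}

Modulo $x_i$ and $y_i$ respectively, this says
\begin{equation}\label{vec}
Dx_i\equiv\vartheta c_l\,a_{li}(\Delta_0,\lambda_i)\,x_l,\qquad Dy_i\equiv\vartheta c_l\,a_{il}(\Delta_0,\lambda_i)\,y_l .
\end{equation}
The same holds with $i,l$ exchanged and the sign reversed. Every identity on $\RR$ may be differentiated along $D$.

\begin{lemma}\label{edge}
{\rm(a)} If $i,j$ lie in different clusters, then $a_{ij}$ is not identically zero.

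{\rm(b)} In every collision, each index of $B$ has a mate. Hence the set of eigenvalues in a cluster is determined by any generic one of them, by the same rule for all clusters.

{\rm(c)} Let $i,j,k$ lie in three different clusters. For generic $z$ and $R$, the linear forms $a_{ij}(\cdot,z)$ and $a_{ik}(\cdot,z)$ on $\V$ are independent. So are $a_{ji}(\cdot,z)$ and $a_{ki}(\cdot,z)$.
\end{lemma}
\begin{proof}
(a) Draw an edge $i\to j$ if $i,j$ lie in different clusters and $a_{ij}\not\equiv0$. There is at least one edge, by Lemma~\ref{ind}(c). The graph is vertex-transitive, so its components are strongly connected and have a common size $q$.

We first show $q\ge d$. Order the clusters. In each component $\kappa$, choose an edge $i_\kappa\to j_\kappa$ that goes from a lower cluster to a higher one. For $\kappa\ne\kappa'$, the form $a_{i_\kappa j_{\kappa'}}$ vanishes unless $i_\kappa$ and $j_{\kappa'}$ share a cluster. Order the components by the cluster of $j_\kappa$. Then the matrix $[a_{i_\kappa j_{\kappa'}}]$ is triangular with nonzero diagonal. Its rank is at most $n$, so there are at most $n$ components.

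Next let $i,k$ lie in different components, with $a_{ik}\not\equiv0$. They share a cluster. For an edge $k\to j$ we have $a_{ij}\equiv0$, and we apply $D_{jk}$ to this identity. By \eqref{vec}, $i$ must have a mate $l$ with $i\to l$, and $a_{ik}$ is a multiple of $a_{lj}$, with a factor depending only on $R$. The pair $(l,j)$ is of the same kind as $(i,k)$. By iteration, for each $j$ in the component of $k$, the form $a_{ik}$ is a multiple of some $a_{lj}$.

For $P=P_{R,t}$, the polynomial $a_{ik}(P,\cdot)$ therefore vanishes at these $q$ eigenvalues $\lambda_j$ and at $\lambda_i$. Since $q+1>d$, it is zero. By Lemma~\ref{ind}(c), there is only one component.

If $i\to k\to j$ lie in three different clusters, then $i\to j$. Otherwise, applying $D_{jk}$ to $a_{ij}\equiv0$ would give $a_{ik}\equiv0$. Now let $i,j$ lie in different clusters, and join them by a walk that meets at least three clusters. Some three consecutive vertices lie in different clusters; call the middle one $k$. If the cluster of $k$ occurs elsewhere in the walk, delete $k$ and use induction. If not, repeated shortcuts give $i\to k\to j$, and then $i\to j$.

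(b) Suppose that $i\in B$ has no mate. Apply $D_{jk}$, with $\Delta_0=\Delta$, to \eqref{tr}. This gives $a_{jk}(\Delta,z)a_{kj}(\Delta,z)=0$ for all $\Delta$, contrary to (a). Two points of the same curve $\TT_B$ are compared by colliding both with a point of $\TT_C$.

(c) Suppose that $a_{ik}=\gamma a_{ij}$ with $\gamma=\gamma(R,z)\neq0$. For $l$ in a fourth cluster, $D_{kl}$ shows that $a_{il}$ is proportional to $a_{ij}$ as well. Repeat this with the pairs $(j,l)$ and $(k,l)$. It follows that all $a_{ij}$ with $j$ outside the cluster of $i$ are proportional.

For any such $j$, take $k$ in a third cluster and apply $D_{ji}$ to $a_{ik}=\gamma a_{ij}$. We get
\[
-c_ja_{jk}\equiv\gamma\,(c_ia_{ii}-c_ja_{jj})\pmod{a_{ij}} .
\]
Evaluate this at $(P,\lambda_j)$, where $P=P_{R,t}$. Since $P(\lambda_j)x_j=0$ and $y_j^TP(\lambda_j)=0$, we find $a_{ii}(P,\lambda_j)=0$. So the nonzero polynomial $a_{ii}(P,\cdot)$ has at least $(1-1/r)nd>d$ zeros, which is impossible. The second assertion follows by transposition.
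\end{proof}

\subsection{Comparison inside a cluster}

Fix a generic $z$ and a value $\tilde z$ in the cluster through $z$; we allow $\tilde z=z$. A \emph{position} in $B$ is a triple $u=(t_B,j,\tilde\jmath)$ such that $\lambda_j=z$ and $\lambda_{\tilde\jmath}=\tilde z$ at the point $t_B\in\TT_B$. By Lemma~\ref{edge}(b), every index occurs as $j$ in some position. Fix a choice of $\flat$, and write
\[
R_u=c_jR_j=x_uy_u^T,\qquad
\tilde R_u=c_{\tilde\jmath}\,\frac{d\lambda_j}{d\lambda_{\tilde\jmath}}\,R_{\tilde\jmath}^\flat=\tilde x_u\tilde y_u^T .
\]
Consider the linear forms $a_{uv}=y_u^T\Delta(z)x_v$ and $\tilde a_{uv}=\tilde y_u^T\Delta(\tilde z)^\flat\tilde x_v$ in $\Delta\in\V$. By \eqref{tr}, $\tilde a_{uu}=a_{uu}$.

Two positions $v,w$ in different clusters define a collision and a field $D_{vw}$. Mating identifies the two curves, and hence their positions, with $v$ corresponding to $w$. By Lemma~\ref{rot},
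\[
D_{vw}R_v=R_v\Delta_0(z)R_w+R_w\Delta_0(z)R_v ,
\]
and the same holds for $\tilde R_v,\tilde R_w,\Delta_0(\tilde z)^\flat$. Differentiating $\tilde a_{vv}=a_{vv}$ therefore gives
\begin{equation}\label{prod}
\tilde a_{vw}\tilde a_{wv}=a_{vw}a_{wv}\ne0 .
\end{equation}
Call $\flat$ \emph{admissible} if $\tilde a_{vw}$ is proportional to $a_{vw}$ on $\RR$ for some such pair $v,w$. By unique factorization in \eqref{prod}, at least one choice of $\flat$ is admissible.

\begin{theorem}\label{comp}
Let $\flat$ be admissible. Then the factors of the $\tilde R_u$ can be scaled so that the following hold.

{\rm(a)} The matrix $\Theta=[\tilde a_{uv}-a_{uv}]$ is block diagonal with respect to the clusters.

{\rm(b)} Let $u$ lie in the cluster of $w$, and let $u'$ be its mate for $D=D_{vw}$. If $Dx_v\equiv\beta x_w$ and $Dy_u\equiv\beta'y_{u'}$ as in \eqref{vec}, then $\beta\Theta_{uw}+\beta'\Theta_{u'v}=0$.

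{\rm(c)} There are nonsingular $L,N$, depending on $R$, with $\tilde x_u=N^{-1}x_u$ and $\tilde y_u^T=y_u^TL^{-1}$ for all $u$.
\end{theorem}
\begin{proof}
(a) Suppose that $\tilde a_{uv}=\gamma_{uv}a_{uv}$ for $u,v$ in different clusters. By \eqref{prod}, the same holds for $(v,u)$ with $\gamma_{vu}=1/\gamma_{uv}$. For $w$ in a third cluster, $D_{vw}$ gives
\[
\tilde a_{wv}(\Delta_0)\,\tilde a_{uw}\equiv\gamma_{uv}\,a_{wv}(\Delta_0)\,a_{uw}\pmod{a_{uv}} .
\]
By Lemma~\ref{edge}(c), we may evaluate this at a $\Delta$ with $a_{uv}=0$ and $a_{uw}=1$. So $\tilde a_{wv}$ is proportional to $a_{wv}$. Replacing one member of the pair at a time, we get proportionality for all pairs in different clusters. The displayed relation then says $\gamma_{uv}=\gamma_{uw}\gamma_{wv}$.

Fix a position $v_0$ in a cluster $C$, and scale so that $\gamma_{uv_0}=1$ for $u$ outside $C$. Then $\gamma_{uw}=1$ for $u,w$ outside $C$. For $v$ in $C$, the number $\gamma_{uv}$ is now independent of $u$, and we scale it to $1$.

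(b) Write $Dx_v=\beta x_w+\kappa x_v$ and $Dy_u=\beta'y_{u'}+\kappa'y_u$, and similarly with tildes. Take $o$ in a third cluster, so that $DR_o=D\tilde R_o=0$. Differentiate $\tilde a_{ov}=a_{ov}$ and $\tilde a_{uo}=a_{uo}$. Lemma~\ref{edge}(c) gives
\[
\tilde\beta=\beta,\qquad\tilde\beta'=\beta',\qquad\tilde\kappa+\tilde\kappa'=\kappa+\kappa' .
\]
Now differentiate $\tilde a_{uv}=a_{uv}$.

(c) Fix a position $v=(t_B,j,\tilde\jmath)$. Take $\Delta=P=P_{R,t}$, where $t$ has the component $t_B$ and is otherwise generic. Then column $v$ of $\Theta$ is zero. By (b), the blocks of all clusters other than $B$ vanish. Applying (b) once more, the block of $B$ vanishes too.

Let $X,Y,\tilde X,\tilde Y$ now have one column for each position. We have shown $\tilde Y^TP(\tilde z)^\flat\tilde X=Y^TP(z)X$. So $\tilde X\xi=0$ implies $X\xi\in\CC x_j$. This holds for every $j$, whence $X\xi=0$. Therefore $X=N\tilde X$ for some $N$, which is nonsingular because $X$ has rank $n$. The argument for $Y$ is the same.
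\end{proof}

\section{Solvability of EUP}

\subsection{Removing a substitution}

Write $i\approx j$ if $i,j$ share a cluster and $R_i,R_j$ are proportional on $\RR$. By monodromy, the classes of $\approx$ have a common size $m$. We call $\V$ \emph{reduced} if $m=1$.

\begin{lemma}\label{subs}
The number $m$ divides $d$, and $\V=\{b^{d/m}Q(a/b):Q\in\V_1\}$. Here $a/b$ is a rational function of degree $m$, and $\V_1\subset\PP_{d/m}$ is coupled and updatable, with spectral rank $r$.
\end{lemma}
\begin{proof}
Suppose that $j\approx i$ can take the values $z,\tilde z$, and let $(t_C,k,\tilde k)$ be any position for these values. By monodromy there is a position $(t_C',k,k')$ with $k'\approx k$. Theorem~\ref{comp}(c) gives $\tilde k\approx k'$, so $\tilde k\approx k$.

Thus the polynomial $\prod_{i\approx j}(\lambda-\lambda_i)$ depends only on the value $z=\lambda_j$. Its coefficients are single-valued algebraic functions of $z$, so they are rational. By L\"uroth's theorem they generate a field $\CC(\psi)$, with $\psi=a/b$. Two generic values give the same polynomial exactly when they lie in the same class. So the classes are the fibres of $\psi$, and $\deg\psi=m$.

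Let $P\in\Omega$ be generic. Consider the polynomial rows $q$ with $q(\psi(\lambda_j))x_j=0$ for all $j$. These are $nd/m$ conditions at distinct points. So this module has a row-reduced basis $Q$ whose row degrees $\delta_1,\dots,\delta_n$ add up to $nd/m$. If $q$ is a row of $Q$ of degree $\delta$, then $b^{\delta}q(\psi)P^{-1}$ is a nonzero polynomial row. This forces $m\delta\ge d$. Hence all $\delta_i$ equal $d/m$, and $b^{d/m}Q(\psi)P^{-1}$ is constant and nonsingular.

So $P$ has the stated form. This is a linear condition, so it holds on all of $\V$. Irreducibility, indecomposability and the spectral rank pass to $\V_1$. So does \eqref{upd}, with the weights $c_jb^{d/m}\psi'$ regarded as local functions of $\psi$.
\end{proof}

By induction on $d$, it remains to prove that a reduced $\V$ has $d=2$ and equals some $\Fix(\GG)$. From now on $\V$ is reduced.

\subsection{The symmetry group}

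Let $G$ be the group of M\"obius maps that preserve the spectrum of every simple member of $\V$.

\begin{lemma}\label{mob}
{\rm(a)} The rule $\lambda_{gj}=g(\lambda_j)$ defines a simply transitive action of $G$ on each cluster.

{\rm(b)} After multiplication by constants, all $c_j$ equal $1/s$ for one polynomial $s$ of degree at most $d-2$. For $g\in G$, the function $(g')^{1-d/2}\,s\circ g$ is a constant multiple of $s$.
\end{lemma}
\begin{proof}
(a) Suppose that two different points of $\TT_B$ have the same generic value $\lambda_j=z$. By Lemma~\ref{edge}(b), some value $\tilde z$ is taken at these points by different indices $i,i'$. Theorem~\ref{comp}(c) gives $i\approx i'$, a contradiction. So every $\lambda_j$ with $j\in B$ is a birational coordinate on $\TT_B$, and any two are related by a M\"obius map. By monodromy this map belongs to $G$. Conversely, for $g\in G$, the function $g(\lambda_j)$ is identically an eigenvalue, which then lies in the cluster of $j$.

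(b) Each $c_j$ is now a rational function of $\lambda_j$. By Lemma~\ref{ind}(a), the nearby members with the eigenvectors of $P_{R,t}$ are the multiples of the $P_{R,t_1}$. Along this family, the ratio of a nonzero entry of $H_i$ to one of $H_j$ has logarithmic differential $d\log c_i(\lambda_i)-d\log c_j(\lambda_j)$. For $i,j$ in different clusters, this determines $c_i'/c_i$ and $c_j'/c_j$. By monodromy these rational functions all coincide, so we may take $c_j=c$.

For $g\in G$, Theorem~\ref{comp} with $\tilde z=g(z)$ gives, after rescaling $L$,
\begin{equation}\label{act}
R_{gj}^\flat=N^{-1}R_jL^{-1}\qquad\text{for all }j .
\end{equation}
So the residue of $N\bigl((g^*P)^\flat\bigr)^{-1}L$ at $\lambda_j$ is $c(g\lambda_j)g'(\lambda_j)^{d/2-1}R_j$. By Lemma~\ref{ind}(a), the function $c(gz)g'(z)^{d/2-1}/c(z)$ has the same value at all $\lambda_j$. As the clusters move independently, it is constant.

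It follows that, with $z=\lambda_j$ and $j\in B$, the matrix $\Phi_B(f)$ of \eqref{phi} is $c(z)$ times a matrix polynomial in $z$ of degree at most $d-2$. It does not depend on $z$, because $\sum_B\Phi_B(f)=0$. It is nonzero for some $f$, by Lemma~\ref{ind}(a). So $s=1/c$ is a polynomial of degree at most $d-2$.
\end{proof}

Taking $f=s$ in \eqref{mom}, and comparing residues, we obtain
\begin{equation}\label{sP}
XY^T=\sum_jR_j=0,\qquad s(\lambda)P(\lambda)^{-1}=\sum_j\frac{R_j}{\lambda-\lambda_j}.
\end{equation}
Put $\Delta^g(z)=s(z)\Delta(gz)/\bigl(s(gz)g'(z)\bigr)$. This is a constant multiple of $g^*\Delta$. Up to a constant factor, $D=D_{jk}$ now acts by
\[
DX=X(Z+\kappa),\qquad DY^T=-(Z+\kappa)Y^T .
\]
Here $\kappa$ is diagonal, and the only nonzero entries of the \emph{collision matrix} $Z$ are
\begin{equation}\label{Z}
Z_{gk,gj}=y_{gk}^T\Delta_0^g(z)x_{gj},\qquad Z_{gj,gk}=-y_{gj}^T\Delta_0^g(z)x_{gk}\qquad(g\in G).
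\end{equation}

Fix a generic $z$. Call $g$ \emph{direct} if the choice $A^\flat=A$ is admissible for $\tilde z=g(z)$. For such $g$, Theorem~\ref{comp} provides $L_g,N_g$ and a monomial matrix $K_g$, with nonzero entries $d_j$ at the places $(gj,j)$, such that
\begin{equation}\label{K}
N_g^{-1}X=XK_g,\qquad Y^TL_g^{-1}=K_g^{-1}Y^T,\qquad d_jZ_{gk,gj}=d_kZ_{kj}.
\end{equation}
Call a block diagonal matrix $\Theta$ \emph{balanced} if $Z_{kj}\Theta_{gk,k}=Z_{gk,gj}\Theta_{gj,j}$ for all $g\in G$ and all collision matrices \eqref{Z} at $z$. This holds if $\Theta$ commutes with all these $Z$. It is also the relation of Theorem~\ref{comp}(b).

\begin{lemma}\label{bal}
A balanced matrix has the form $\sum\theta_gK_g$, with the sum over the direct $g$. If $Y^TEX$ is balanced, then $E=0$.
\end{lemma}
\begin{proof}
If $g$ is not direct, then $Z_{kj}$ and $Z_{gk,gj}$ are independent forms in $\Delta_0$, so $\Theta_{gj,j}=0$. If $g$ is direct, \eqref{K} shows that $\Theta_{gj,j}/d_j$ does not depend on $j$. This proves the first assertion. For $\Theta=Y^TEX$, equations \eqref{K} and \eqref{sP} give
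\[
nd\,\theta_g=\tr(K_g^{-1}\Theta)=\tr(L_g^{-1}EXY^T)=0 .
\]
Hence $\Theta=0$, and $E=0$.
\end{proof}

\begin{theorem}\label{sym}
{\rm(a)} For each $g\in G$ there are $L,N,\flat$, independent of $R$, such that $(\Delta^g)^\flat=L\Delta N$ for all $\Delta\in\V$ and \eqref{act} holds.

{\rm(b)} After a constant equivalence, one of two cases occurs.
\begin{itemize}
\item \emph{Symmetric case:} all members of $\V$ are symmetric, and we take $y_j=x_j$.
\item \emph{Nonsymmetric case:} $a_{jk}(\cdot,z)$ and $a_{kj}(\cdot,z)$ are independent, for generic $z$ and $R$, whenever $j,k$ lie in different clusters.
\end{itemize}

{\rm(c)} The span $\mathcal J$ of all $R_j$, $R\in\RR$, is the space of symmetric matrices in the first case, and $\CC^{n\times n}$ in the second.
\end{theorem}
\begin{proof}
(a) Let $\flat$ be admissible for $\tilde z=g(z)$, and put $E=L^{-1}\Delta^g(z)^\flat N^{-1}-\Delta(z)$. By Theorem~\ref{comp}, $Y^TEX$ is balanced, so $E=0$. For fixed $R$ and $\flat$, equation \eqref{act} determines the map $A\mapsto LAN$, by Lemma~\ref{ind}(b). Among $2d+1$ generic values of $z$, at least $d+1$ admit the same $\flat$. So $(\Delta^g)^\flat=L\Delta N$ as polynomials, for all $\Delta\in\V$. Taking residues of the inverses gives \eqref{act} for every $R$.

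(b) If the second case fails, transposition is admissible for $\tilde z=z$. The proof of (a) then gives $\Delta^T=L\Delta N$ on $\V$. Apply this twice and use indecomposability. We get $N=\pm L^{-T}$, and hence $(L\Delta)^T=\pm L\Delta$. The minus sign is impossible, since a residue of rank one cannot be skew-symmetric.

(c) Suppose that $\tr(ER_j)=0$ on $\RR$ for all $j$, with $E$ symmetric in the symmetric case. Applying $D_{jk}$ gives
\[
a_{kj}(\Delta_0,z)\,y_j^TEx_k+a_{jk}(\Delta_0,z)\,y_k^TEx_j=0 .
\]
In the symmetric case the two terms are equal, and in the other case the two forms are independent. So $Y^TEX$ is block diagonal on $\RR$. Differentiating its zero entries shows that it is balanced. Hence $E=0$.
\end{proof}

\subsection{The degree}

\begin{theorem}\label{deg}
A reduced structure has $d=2$.
\end{theorem}
\begin{proof}
Regard $s$ as a binary form of degree $d-2$, and suppose that it has a zero. By a M\"obius change of variable, we put this zero at $0$ and arrange that its stabilizer in $G$ is generated by $g(\lambda)=\omega\lambda$, where $\omega=\exp(2\pi\mathrm i/e)$. Let $s$ vanish to order $\nu-1\ge1$ at $0$ and to order $\nu'-1\ge0$ at $\infty$. Put $h=\nu+\nu'$.

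Expand \eqref{sP} at $0$ and at $\infty$, for generic $P$. We find $\sum_j\lambda_j^{-m}R_j=0$ for $-\nu'<m<\nu$, while
\[
A_0=\sum_j\lambda_j^{-\nu}R_j,\qquad A_\infty=\sum_j\lambda_j^{\nu'}R_j
\]
are nonsingular. By Theorem~\ref{sym}, $R_{gj}=\alpha(R_j)$ for a fixed operator $\alpha(A)=L_1A^\flat N_1$, with $\alpha^e=1$ on $\mathcal J$. In the symmetric case we may omit the transposition. Then $N_1$ is a multiple of $L_1^T$, so $\alpha$ has the same set of eigenvalues on $\mathcal J$ as on $\CC^{n\times n}$.

Let $\Sigma$ be the set of real $m$ such that $\omega^m=\exp(2\pi\mathrm im/e)$ is an eigenvalue of $\alpha$. Then $\Sigma\subset\mathbb Z$, and $\Sigma$ has period $e$.

In the identity $\sum_i\lambda_i^{-m}R_i=0$, move one cluster so that $\lambda_j\to0$. This gives
\[
\sum_{k=0}^{e-1}\omega^{-km}\alpha^k(R_j)=0\qquad(0<m<\nu).
\]
In particular $e\ge2$, so $g$ also generates the stabilizer of $\infty$. Letting $\lambda_j\to\infty$ gives the same identity for $-\nu'<m<0$. Since the $R_j$ span $\mathcal J$,
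\begin{equation}\label{gap}
\Sigma\cap(-\nu',\nu)\subset\{0\}.
\end{equation}

We have $\alpha(A_0)=\omega^\nu A_0$. So $\alpha$ multiplies the nondegenerate bilinear form $\tr(A_1A_0^{-1}A_2A_0^{-1})$ by $\omega^{2\nu}$, and $\Sigma$ is symmetric about $\nu$. In the same way, $\alpha(A_\infty)=\omega^{-\nu'}A_\infty$, and $\Sigma$ is symmetric about $-\nu'$. Therefore
\begin{equation}\label{four}
\Sigma\subset\{0,\nu,2\nu,\nu+h\}+2h\mathbb Z,\qquad 0\in\Sigma\iff2\nu\in\Sigma .
\end{equation}

\emph{Claim: if $0\in\Sigma$, then $h\in\Sigma$.} Suppose first that $\alpha$ involves no transposition, and let $\alpha(A)=A\ne0$. Then $A_0A_\infty^{-1}A$ is an eigenvector for $\omega^h$.

Suppose now that $\alpha(A)=L_1A^TN_1$, and assume $0\in\Sigma$, $h\notin\Sigma$. Identify $u\otimes v$ with $u(L_1^{-1}v)^T$. Then $\alpha(u\otimes v)=v\otimes Tu$, where $T=L_1N_1^T$. If $T$ has the eigenvalues $\tau_1,\dots,\tau_n$, then those of $\alpha$ are
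\[
\tau_i\quad(1\le i\le n),\qquad\pm\sqrt{\tau_i\tau_k}\quad(i<k).
\]
The tensors $A_0$ and $A_\infty$ are nondegenerate eigenvectors of $\alpha^2=T\otimes T$. So the multiset $\{\tau_i\}$ is invariant under $\tau\mapsto\omega^{2\nu}/\tau$ and $\tau\mapsto\omega^{-2\nu'}/\tau$, and hence under multiplication by $\omega^{2h}$. There are two cases.
\begin{itemize}
\item No $\tau_i$ equals $1$. By these invariances and \eqref{four}, every exponent of every $\tau_i$ lies in $\nu+h\mathbb Z$. As $0\in\Sigma$, some product $\tau_i\tau_k$ equals $1$. So $h$ divides $2\nu$. Then $h=2\nu\in\Sigma$, a contradiction.
\item $\tau_1=1$. If $\tau_k=\omega^{2h}$ for some $k\ne1$, then $h\in\Sigma$. So $\omega^{2h}=1$, and the eigenvalues $1$ and $\omega^{2\nu}$ of $T$ are simple. As $n\ge3$, there is another eigenvalue, which by \eqref{four} is $\omega^\nu$ or $\omega^{-\nu'}$. Pairing it with $\tau_1$ puts $\nu/2$ or $-\nu'/2$ in $\Sigma$, contrary to \eqref{gap}.
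\end{itemize}
This proves the claim.

If $0\notin\Sigma$, then $\Sigma\subset\nu+h\mathbb Z$. If $0\in\Sigma$, the claim and \eqref{four} give $h=2\nu$ and $\Sigma\subset\nu\mathbb Z$. In both cases $\Sigma$ lies in one residue class modulo some $q\ge2$, and $q$ divides $e$. So $\alpha^{e/q}$ is scalar on $\mathcal J$. Then $g^{e/q}j\approx j$, although $\V$ is reduced. Thus $s$ has no zero, and $d=2$.
\end{proof}

\subsection{The structure is the whole fixed space}

Now $d=2$, $s=1$ and $\Delta^g=g^*\Delta$. Let $\GG$ be the group of all symmetries that fix $\V$ pointwise. Their M\"obius parts lie in $G$, and exhaust $G$ by Theorem~\ref{sym}. By indecomposability, an element of $\GG$ is determined by its M\"obius part and by $\flat$. So $\GG$ is finite.

\begin{theorem}\label{full}
$\V=\Fix(\GG)$.
\end{theorem}
\begin{proof}
By averaging over $\GG$, it suffices to show that a $\GG$-invariant linear functional $\ell$ on $\PP_2$ that vanishes on $\V$ is zero. For generic $P=P_{R,t}$ put
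\[
w_j=\frac{P(\lambda)x_j}{\lambda-\lambda_j},\qquad v_j^T=\frac{y_j^TP(\lambda)}{\lambda-\lambda_j},\qquad F_{ij}=\ell(w_jv_i^T),\qquad\Theta=\Lambda F-F\Lambda .
\]
By Lemma~\ref{real}, we can vary $P$ inside $\PP_2$ in two ways. Moving a single eigenvalue gives $\partial P/\partial\lambda_j=-w_jv_j^T$. For any $2n\times2n$ matrix $Z$, replacing $(X,Y^T)$ by $(Xe^{\varepsilon Z},e^{-\varepsilon Z}Y^T)$ gives the derivative
\[
P_Z=-\sum_{i,j}(Z\Lambda-\Lambda Z)_{ij}\,w_iv_j^T,\qquad\text{so that}\qquad\ell(P_Z)=-\tr(\Theta Z).
\]

\emph{Step 1: the action of $\GG$.} Let $\sigma\in\GG$ be given by $\sigma(\Delta)=L^{-1}(g^*\Delta)^\flat N^{-1}$. By \eqref{act}, there is a monomial matrix $K$, supported on the places $(gj,j)$, such that
\[
(N^{-1}X,\ Y^TL^{-1})=(XK,\ K^{-1}Y^T)\quad\text{or}\quad(YK,\ K^{-1}X^T),
\]
according to $\flat$. Define $\hat\sigma(Z)=K^{-1}ZK$ or $\hat\sigma(Z)=-K^{-1}Z^TK$, respectively. Applying $\sigma$ to the two variations of $P$ gives
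\[
g'(\lambda_j)\,\sigma(w_{gj}v_{gj}^T)=w_jv_j^T,\qquad\sigma(P_Z)=P_{\hat\sigma(Z)} .
\]
Moving a whole cluster keeps $P$ in $\V$. Hence $0=\sum_gg'(\lambda_j)F_{gj,gj}=|G|F_{jj}$, so $F$ has zero diagonal.

The map $\hat\sigma$ preserves commutators and the form $\tr(Z_1Z_2)$. Since $\ell$ is invariant, $\hat\sigma$ fixes $\Theta$. It also fixes each collision matrix \eqref{Z}, because for all $f\in G$
\[
Y^T\Delta_0^{f}(z)X=K^{-1}\bigl(Y^T\Delta_0^{gf}(z)X\bigr)^\flat K .
\]

\emph{Step 2: $\Theta$ is balanced.} Let $S$ be any matrix that is fixed by all $\hat\sigma$ and satisfies $\tr(SZ)=0$ for all collision matrices $Z$. By invariance, the terms of this trace for the various $g$ in \eqref{Z} are equal. Hence $S_{jk}Z_{kj}+S_{kj}Z_{jk}=0$. In the symmetric case, transposition belongs to $\GG$ and the two summands are equal. In the other case, $Z_{kj}$ and $Z_{jk}$ are independent forms. So $S$ is block diagonal.

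The fields $D$ are tangent to $\RR$, so $\tr(\Theta Z)=0$ for every collision matrix. Thus $\Theta$, and with it $F$, is block diagonal.

The Lie bracket of two such fields, with collision matrices $Z_1$ and $Z_2$, is also tangent to $\RR$. It acts on $(X,Y^T)$ through the matrix
\[
[Z_1+\kappa_1,\ Z_2+\kappa_2]+D_1(Z_2+\kappa_2)-D_2(Z_1+\kappa_1).
\]
This differs from $[Z_1,Z_2]$ only on the diagonal and outside the diagonal blocks, where $\Theta$ vanishes. Therefore $\tr([\Theta,Z_1]Z_2)=\tr(\Theta[Z_1,Z_2])=0$. Taking $S=[\Theta,Z_1]$, we see that this commutator is block diagonal. Its diagonal blocks are zero, so it vanishes.

\emph{Step 3: $\ell=0$.} Fix $R$. By Lemma~\ref{bal}, $\Theta=\sum_{g\ne1}\theta_gK_g$. For $k\notin\{i,j\}$, differentiating $w_j$ and $v_i$ gives
\[
\partial F_{ij}/\partial\lambda_k=-(y_k^TMx_j)F_{ik}-(y_i^TMx_k)F_{kj}.
\]
Since $F$ is block diagonal, its block for a cluster $B$ depends only on $t_B$. Each $\theta_g$ can be read off from any block, so it does not depend on $t$ at all.

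From \eqref{sP} we have $\sum_j\lambda_j^bw_jy_j^T=\lambda^bI$ and $\sum_i\lambda_i^ax_iv_i^T=\lambda^aI$ for $a,b\in\{0,1\}$. So the entries of $A=X\Lambda^aF\Lambda^bY^T$ are the values of $\ell$ on $\lambda^{a+b}$ times the matrix units. In particular, $A$ does not depend on $t$. By \eqref{K},
\[
A=\sum_j\Psi(\lambda_j)R_j,\qquad\Psi(z)=\sum_{g\ne1}\theta_g\,\frac{g(z)^az^b}{g(z)-z}\,N_g^{-1}.
\]
The clusters move independently, so the contribution $A_B$ of each cluster to this sum is constant.

Write $R_{gj}=\alpha_g(R_j)$, with linear maps $\alpha_g$ independent of $j$. Fix one generic number $z$. For any $j\in B$ we may move $B$ so that $\lambda_j=z$. This gives $A_B=\sum_g\Psi(gz)\alpha_g(R_j)$. Summing over all indices $j$, we obtain
\[
|G|\,A=\sum_g\Psi(gz)\,\alpha_g\Bigl(\sum_jR_j\Bigr)=0 .
\]
Thus $\ell=0$.
\end{proof}

Theorem~\ref{suff}, Lemma~\ref{subs} and Theorems~\ref{deg} and~\ref{full} together prove Theorem~\ref{main}.

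\begin{corollary}\label{seven}
Let $\V\subset\PP_2$ be coupled, with $r\ge4$ and $r>2n/3$. Then $\V$ is updatable if and only if a M\"obius change of variable and a constant equivalence take it to one of the following classes.
\begin{enumerate}
\item All quadratics.
\item All symmetric quadratics.
\item The class \eqref{pal} with $\epsilon=1$.
\item The class \eqref{pal} with $\epsilon=-1$ and $n$ even.
\item All $\lambda^2A+\lambda Q+JAJ^{-1}$ with $JQ=QJ$, where $J=\diag(I_k,-I_{n-k})$ and $0<k<n$.
\item The symmetric members of class 5.
\item All symmetric $\lambda^2A+\lambda Q+JAJ^{-1}$ with $JQ=QJ$, where $J=\bigl[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\bigr]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Each class is a fixed space, so Theorem~\ref{suff} applies. Conversely, let $\V$ be updatable. It is reduced, since no structure of pencils is coupled. As $|G|=2n/r\le2$, we may assume $G\subset\{\lambda,1/\lambda\}$. We may also assume that some member has $P(1)=I$.

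Every element of $\GG$ then has the form $P\mapsto\phi(P)$ or $P\mapsto\phi(\lambda^2P(1/\lambda))$. Here $\phi$ is an automorphism or anti-automorphism of $\CC^{n\times n}$ with $\phi^2=1$. So either $\phi(A)=JAJ^{-1}$ with $J^2=I$, or $\phi(A)=S^{-1}A^TS$ with $S^T=\pm S$. In the first case we diagonalize $J$, and in the second we replace $\V$ by $S\V$. For $|\GG|\le2$ this gives classes 1--5, because skew-symmetric members are not simple and $J=\pm I$ makes the simple members decomposable.

If $|\GG|=4$, then $\V$ is symmetric, and a congruence restores $P(1)=I$. The automorphism commutes with transposition, so $J$ can be rescaled to satisfy $J^TJ=I$ and $J^2=\pm I$. A complex orthogonal similarity gives class 6 or class 7.
\end{proof}

\section{Examples}

\begin{example}[Known structures]
A Cayley transformation takes class 3 to the undamped gyroscopic systems. It takes class 6 to symmetric systems whose mass and stiffness matrices are block diagonal and whose middle coefficient is block off-diagonal, as in vibroacoustics. For odd $n$, the class \eqref{pal} with $\epsilon=-1$ has the fixed eigenvalues $\pm1$ \cite[Lemma~3.1]{ZWM}, so only Theorem~\ref{suff} concerns it.

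The $(H,\epsilon)$-palindromic and real palindromic classes are only real-linear. By the identity theorem, property \eqref{upd} passes from a real-linear class to its complex span. Theorem~\ref{main} describes that span whenever it is coupled with $r\ge4$.
\end{example}

\begin{example}[Sparsity]
Take a connected, noncomplete graph on $n\ge4$ vertices. Let $\V$ consist of the systems \eqref{pal}, with $\epsilon=1$, whose entries vanish for all pairs of distinct nonadjacent vertices.

The diagonal members show that $\V$ has simple members, no fixed eigenvalue, and $r=n$. For generic $z$, the value $P(z)$ is an arbitrary matrix with the given pattern. This pattern is fully indecomposable, so its generic determinant is irreducible \cite[Section~9.2]{BR}. Hence $\det P(\lambda)$ is irreducible. The member $(\lambda+1)^2I+(\lambda-1)^2D+(\lambda^2-1)S$ is indecomposable if $D$ is diagonal with distinct entries and $S$ is skew-symmetric and nonzero exactly on the edges. Simplicity and indecomposability are Zariski-open conditions, so $\V$ is coupled.

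In each of the seven classes, the values $P(z)$ at a generic $z$ fill all matrices or all symmetric matrices. No equivalent space has an identically zero entry. Hence $\V$ is not updatable, even if only one edge is missing.
\end{example}

\begin{example}[All finite M\"obius groups occur]\label{poly}
Let $G$ be a finite M\"obius group, for instance the icosahedral one, and let $k\ge3$. Let $\V$ consist of the block matrices $[f^*Q_{gf^{-1}}]_{f,g\in G}$, where the $Q_g$ are arbitrary $k\times k$ quadratics. This is the fixed space of the symmetries that combine each $g^*$ with a block permutation. For generic $Q_1$ the member $P_0=\diag(f^*Q_1)$ is simple, and $r=2k$. We check that $\V$ is coupled.

A proper factorization of the determinant would separate two of the irreducible factors $\det f^*Q_1$ and $\det g^*Q_1$ of $\det P_0$. Choose a generic $z$, and choose $Q_1$ so that exactly these two blocks of $P_0(z)$ are singular, each of corank one. The quadratic term of $\det P(z)$ at $P_0$ would then have rank at most two. But it is a nonzero multiple of $u_{ff}u_{gg}-u_{fg}u_{gf}$. Here $u_{ff},u_{gg}$ are independent linear forms in $Q_1$, and $u_{fg},u_{gf}$ are nonzero linear forms in the other blocks. This has rank at least three, so the determinant is irreducible.

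Suppose that all members were decomposable. For generic $P_0$ and $\Delta\in\V$, there would be a polynomial family with $L_\varepsilon(P_0+\varepsilon\Delta)=(P_0+\varepsilon\Delta)N_\varepsilon$ and $L_0=N_0=\diag(\gamma_fI)$ not scalar. The terms of order $\varepsilon$ place $(\gamma_f-\gamma_g)\Delta_{fg}$ in the space of all $(f^*Q_1)N-L(g^*Q_1)$. That space has dimension at most $2k^2<3k^2$, which contradicts the genericity of $\Delta$.

So $\V$ is coupled and updatable, and its eigenvalues move in $G$-orbits.
\end{example}

\section{Conclusions}

In this paper, we have determined the updatable coupled structures of every degree with spectral rank at least four. They are the quadratic structures defined by a finite group of symmetries, and their rational substitutions. Within this range, the known methods succeed because their classes are full fixed spaces, and no other mechanism exists.

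The classification does not cover updates that change the eigenvectors of the replaced eigenvalues or, for $d\ge3$, updates whose weights $c_j$ depend on the system. Structures with fixed eigenvalues, decomposable structures, and the cases $n\le2$ or $r\le3$ are not covered either.

\end{document}
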